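# Coefficient Synthesis for Threshold Automata with Unbounded Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata model fault-tolerant distributed algorithms in which a process waits for a certain number of messages, such as $2n/3$, before it takes a step. Coefficient synthesis asks for values of the unknown coefficients in these thresholds that make an algorithm correct for every number of processes. The problem is undecidable in general. The known decision procedures search a finite set of candidates, obtained from a given bound on the coefficients or on their denominators.

We remove this bound for sketches in which every unknown is a rational coefficient of the same environment variable $n$. For these sketches, and for violations given by existential Presburger conditions on the two ends of a finite run, we prove that synthesis is decidable and NEXP-complete. The main step shows that if a rational digital ray avoids a Presburger set, then so does one of computably bounded size. We also show that the restriction cannot be dropped. Synthesis of thresholds $an+bt$ or $an+b$ with unknown rationals $a,b$ is undecidable, even for acyclic sketches, coverability violations and thresholds that stay between $0$ and $n$.

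## 1. Introduction

Threshold automata [14] describe distributed algorithms that are run by an arbitrary number $n$ of processes, up to $t$ of which may fail. Their transitions carry *threshold guards*, which compare a number of messages with a linear expression such as $t+1$ or $2n/3$. Correctness depends on the exact coefficients of these expressions, and even on how their values are rounded.

Lazić, Konnov, Widder and Bloem [16] proposed to compute the coefficients automatically from a *sketch*, in which they are left as rational unknowns. They consider *sane* thresholds, which lie between $0$ and $n$. Sanity bounds the magnitude of the coefficients, so only finitely many candidates remain once the denominators are bounded as well. Balasubramanian, Esparza and Lazić [2] showed that bounded synthesis is $\Sigma_2^p$-complete and left the unbounded problem open. Balasubramanian [1] then proved that unbounded synthesis is undecidable. His reduction uses integer unknowns, an unbounded number of environment variables, and thresholds that are not sane.

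These results leave a basic question unanswered. Suppose that each step of an algorithm waits for some unknown fraction of the processes. Can we decide whether *any* choice of fractions works? A bounded search that fails only rules out small denominators. Real algebraic geometry does not answer the question either, because messages are counted in integers. For instance, a sketch can demand that no integer lies between $1/\alpha$ and $1/\beta$, or that the denominator of $\beta$ divides that of $\alpha$.

Our main result answers this question. We call a sketch *fractional* if all its unknowns are coefficients of the same environment variable $n$. It may have any number of unknowns, and any number of further environment variables with known coefficients. We consider violations given by an existential Presburger condition on the first and last configurations of a finite run. We prove that a fractional sketch which has a solution has one of exponential bit length, and that synthesis for these sketches is in NEXP (Theorem 3.1). The underlying result is purely arithmetical. It shows that sentences of the form

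$$\exists \alpha_1,\dots,\alpha_k\in\mathbb Q\ \ \forall n\in\mathbb N:\ \varphi(n,\lfloor\alpha_1n\rfloor,\dots,\lfloor\alpha_kn\rfloor),$$

with $\varphi$ a Presburger formula, are decidable (Corollary 3.9).

We then prove two lower bounds, both for acyclic sketches and coverability violations. First, fractional synthesis is NEXP-hard, and doubly exponential denominators can be necessary (Theorem 4.2). Second, the problem becomes undecidable if unknowns may also occur as coefficients of a second variable or as constant terms (Theorem 4.4). This holds for sane thresholds $an+bt$ under the resilience condition $n>3t$. Hence the bound on denominators in [16] cannot be removed in general.

**Related work.** To our knowledge, the earlier decision procedures for threshold synthesis [1, 2, 16] all rest on a finite set of candidates derived from a bound in the input. In parametric Presburger arithmetic [4], one integer parameter multiplies many variables. Here, many rational unknowns multiply one variable. Presburger arithmetic with multiplication by a fixed irrational is studied in [12]. The decidable theory of Sturmian words [11] allows quantification over one irrational slope, but it has access to the Sturmian word and not to the value $\lfloor\alpha n\rfloor$.

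Our proof uses several known ideas. Replacing a vector by a small one that gives the same signs to all small linear forms goes back to Frank and Tardos [7]. Lemma 3.5 is an effective statement in the spirit of Lawrence's theorem on subgroups of a torus that avoid an open set [15]; see also [9]. Solving divisibility constraints one prime at a time follows [17, 18]. The additional difficulty here is that the Presburger set is not periodic, so its inequalities interact with rounding on several time scales. Our NEXP lower bound starts from a theorem of Barros, Cadilhac and Pérez [3]. Like their proof and that of Cantone [6], it first forces doubly exponential constants and then uses them to multiply bounded numbers.

**Organization of the paper.** Section 2 defines the problem. Section 3 proves decidability for fractional sketches. Section 4 contains the two lower bounds, and Section 5 concludes.

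## 2. Preliminaries

For a real number $y$, we write $\{y\}$ for its fractional part and $\|y\|$ for its distance to the nearest integer. For a prime $p$, we write $\nu_p$ and $|\cdot|_p$ for the $p$-adic valuation and absolute value. The symbol $\bowtie$ ranges over $\{<,\le,=,\ge,>\}$.

### 2.1. Threshold Automata

**Environment.** An environment consists of a finite set $\Pi$ of variables over $\mathbb N$, a *resilience condition* and a linear function $N$. The resilience condition is a linear formula that selects the *admissible* valuations of $\Pi$, and $N$ gives the number of modeled processes. The *Byzantine environment* has the variables $n,t,f$, the condition $n>3t\wedge t\ge f$, and $N=n-f$. The environment $\mathrm{Env}_c$ has the single variable $n$, the condition $n>c$, and $N=n$.

**Threshold automata.** A threshold automaton has finitely many locations, some of them initial, finitely many shared variables, and finitely many rules. A rule has a source location, a target location, a set of shared variables that it increments by one, and a conjunction of guards $b\cdot x\bowtie\theta$. Here $x$ is a shared variable, $b$ is a positive integer, and the *threshold* $\theta$ is an affine expression over $\Pi$. The automaton is *acyclic* if its rules form no cycle of locations.

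**Configurations and runs.** A configuration consists of an admissible valuation of $\Pi$, a distribution of the $N$ processes over the locations, and a valuation of the shared variables. It is *initial* if all processes are in initial locations and all shared variables are $0$. A step moves one process along a rule whose guards hold and performs the increments of that rule. The automaton *covers* a location if some run from an initial configuration puts a process there.

### 2.2. Coefficient Synthesis

In a *sketch*, each coefficient of a threshold, including its constant term, is an integer or an *indeterminate*. As in [2, 16], indeterminates range over $\mathbb Q$. A *violation* is an existential Presburger formula $V(C,C')$ about two configurations. It may also contain atoms $y\bowtie\theta$, where $y$ is an integer variable and $\theta$ is a threshold, possibly with indeterminates. Coverability of a location is a special case. The *coefficient synthesis problem* is the following.

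> *Given:* An environment, a sketch and a violation $V$.
>
> *Decide:* Whether there is a rational assignment to the indeterminates under which no initial configuration $C$ reaches a configuration $C'$ with $V(C,C')$.

We call such an assignment a *solution*. It is *sane* if every threshold containing an indeterminate lies in $[0,n]$ at every admissible valuation. An instance is *fractional* if there is one variable $n\in\Pi$ such that indeterminates occur, in the sketch and in $V$, only as coefficients of $n$.

**Example 2.1.** In the Byzantine environment, let each correct process vote for a value $i\in\{0,1\}$ by incrementing $x_i$. A process may decide $i$ once $x_i>\alpha n-f$, where the term $f$ accounts for faulty votes. The violation says that both values have been decided, or that $x_1=n-f$ and $x_1\le\alpha n$. In the latter case the correct processes are unanimous but cannot decide on their own. The value $\alpha=2/3$ is a solution, since two different decisions would give $n-f>4n/3-2f$. Taking $n=3f+1$ with $f$ large shows that it is the only one.

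**Remark 2.2.** Sanity can be enforced by adding the disjuncts $0>\theta$ and $n<\theta$ to $V$. An unknown resilience ratio can be modeled by adding a conjunct $t<\alpha n$. Both changes keep a fractional instance fractional.

We use three known results.

- **(F1)** The reachability relation of a threshold automaton with integer coefficients is defined by an existential Presburger formula computable in polynomial time [1, Section 4.1].
- **(F2)** An existential Presburger formula can be converted in exponential time into an equivalent Boolean combination of linear inequalities and congruences [10, Corollary 3.2].
- **(F3)** Feasibility of an integer program with $r$ variables is decidable in time $r^{O(r)}$ times a polynomial in its size [13].

## 3. Decidability of Fractional Coefficient Synthesis

The main result of this paper is the following.

**Theorem 3.1.** *Coefficient synthesis for fractional instances is in NEXP. Moreover, a fractional instance that has a solution has one whose bit length is at most exponential in the size of the instance.*

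We derive it from a statement about rounded multiples of a vector, which we formulate first.

### 3.1. Digital Rays

Put $\langle y\rangle=\lfloor y\rfloor+\lceil y\rceil$, and apply this to vectors coordinatewise. For every integer $c$,

$$c\bowtie y\iff 2c\bowtie\langle y\rangle. \tag{1}$$

Fix $k\ge1$ and let $d=k+1$. We index the coordinates of $\mathbb R^d$ by $0,\dots,k$, with unit vectors $e_0,\dots,e_k$. For $\alpha\in\mathbb Q^k$ and $v=(1,\alpha)$, the *digital ray* of $\alpha$ is the set $\{\langle nv\rangle:n\in\mathbb N\}$.

A *form* is an integer vector $\ell$, and its *height* is $|\ell|=\sum_j|\ell_j|$. Let $L(g)$ be the set of forms of height at most $g$. Since $|\langle y\rangle-2y|<1$, we have

$$|\ell\cdot\langle x\rangle-2\,\ell\cdot x|<H\qquad\text{for all }\ell\in L(H),\ x\in\mathbb R^d. \tag{2}$$

Two vectors $z,z'\in\mathbb Z^d$ are *$H$-equivalent* if $z\equiv z'\pmod H$ and, for each $\ell\in L(H)$, the numbers $\ell\cdot z$ and $\ell\cdot z'$ are equal, or both greater than $H$, or both less than $-H$.

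**Theorem 3.2.** *Let $H\ge10d$ be an integer and let $\alpha\in\mathbb Q^k$. There is an $\alpha'\in\mathbb Q^k$ of bit length $2^{O(d^3)}(\log H)^2$ such that every point of the digital ray of $\alpha'$ is $H$-equivalent to a point of the digital ray of $\alpha$.*

Let us give the intuition. Along the ray, a form $\ell$ moves with *speed* $|\ell\cdot v|$. At any given time the fast forms have become large, so only their signs and residues matter, while the slow forms are still small. The speeds may lie on several widely separated scales. We replace these by standard scales and make the new vector badly approximable. As a result, the new ray never clips the corner of a cell while a slow form is being observed. Each cell that it visits is then met by a wide margin, and equidistribution of the fast forms brings the old ray to an equivalent cell. Once all moving forms are large, only divisibility relations between denominators matter, and we preserve these prime by prime.

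Until Section 3.5 we assume $\alpha\in[0,1]^k$, and we fix $v=(1,\alpha)$ and $H$.

### 3.2. Four Lemmas

For an integer $g\ge10d$, define

$$g_0=g,\qquad g_{i+1}=g_i^{10d^2}.$$

We use the same notation with the letters $h$, $G$ and $H$. Most estimates below only use that a product of at most $10d^2$ factors, each at most $g_i$, is at most $g_{i+1}$.

A *box* is a product of closed bounded intervals, which may be single points. Part (c) of the first lemma is an instance of Rockafellar's theorem on elementary vectors [20].

**Lemma 3.3.** *Let $W\subseteq\mathbb R^d$ be a subspace with a basis $b_1,\dots,b_r\in L(g)$.*

*(a) There is an integer $1\le\Delta\le g^d$ such that every form $\ell\in W$ satisfies $\Delta\ell=\sum_ic_ib_i$ with integers $|c_i|\le|\ell|g^d$.*

*(b) Every nonzero vector of $W$ with minimal support is a multiple of a form in $L(g_1)$.*

*(c) Let $B$ be a box and $x\in\mathbb R^d$. If $\ell\cdot x\le\max_B\ell$ for all $\ell\in W\cap L(g_1)$, then some $y\in B$ satisfies $\ell\cdot y=\ell\cdot x$ for all $\ell\in W$.*

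*Proof.* The absolute value of a determinant is at most the product of the heights of its rows. Part (a) is Cramer's rule, with $\Delta$ the absolute value of a nonzero $r\times r$ minor of the basis. A vector of minimal support is determined up to scaling by its zero coordinates. So, up to scaling and signs, its nonzero entries are $r\times r$ minors. This gives (b).

If the conclusion of (c) fails, then separating $x$ from $B+W^\perp$ gives an $\ell\in W$ with $\ell\cdot x-\max_B\ell>0$. This expression is linear in $\ell$ on each closed orthant. It is therefore positive on an extreme ray of the intersection of $W$ with some orthant. Such a ray has minimal support, and (b) contradicts the hypothesis. ∎

The next lemma is a quantitative version of Kronecker's theorem, proved by the classical Fourier method [5].

**Lemma 3.4.** *Let $\omega,y\in\mathbb R^d$ and let $T$ be a positive integer. Suppose that every $\ell\in L(g_1)$ satisfies $T\|\ell\cdot\omega\|\ge g_1$ or $\|\ell\cdot y\|\le1/4$. Then there is an integer $t$ with $|t|<T$ and $\|t\omega_j-y_j\|<1/g$ for all $j$.*

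*Proof.* Let
$$F(x)=\prod_j\cos^{2g^4}(\pi x_j)=\sum_\ell a_\ell e^{2\pi i\,\ell\cdot x}.$$
The $a_\ell$ are nonnegative, sum to $1$ and vanish outside $L(g_1)$. Also $a_0\ge(2g^4+1)^{-d}\ge g^{-5d}$. The average of $F((t_1-t_2)\omega-y)$ over $0\le t_1,t_2<T$ is
$$\sum_\ell a_\ell|S_\ell|^2\cos(2\pi\,\ell\cdot y),\qquad\text{where } S_\ell=\frac1T\sum_{0\le t<T}e^{2\pi it\,\ell\cdot\omega}.$$
The terms with $\|\ell\cdot y\|\le1/4$ are nonnegative. For the others, $|S_\ell|\le1/(2T\|\ell\cdot\omega\|)\le1/g_1$. So the average is at least $g^{-5d}-g_1^{-2}\ge g^{-6d}$. On the other hand, if $\|x_j\|\ge1/g$ for some $j$, then $F(x)\le(1-4/g^2)^{g^4}\le e^{-4g^2}<g^{-6d}$. ∎

We now describe which residues the digital ray visits. For $J\subseteq\{0,\dots,k\}$ with $0\in J$, let $q_J$ be the least common denominator of the $v_j$ with $j\in J$. Put
$$\Lambda_J=\{\ell\in\mathbb Z^d: q_J\,\ell\cdot v\in H\mathbb Z\},\qquad G=H_{4d+4}.$$

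**Lemma 3.5.** *Let $x\in\mathbb R^d$ with $x_0\in\mathbb Z$, and let $J=\{j:x_j\in\mathbb Z\}$. If $\ell\cdot x\in H\mathbb Z$ for all $\ell\in\Lambda_J\cap L(G)$, then $\langle nv\rangle\equiv\langle x\rangle\pmod{2H}$ for arbitrarily large $n$.*

*Proof.* By counting dimensions, there is a $g\in\{H_0,H_4,\dots,H_{4d}\}$ such that $\Lambda_J\cap L(g)$ and $\Lambda_J\cap L(g_4)$ span the same space $W$. Let $B=\prod_j[\lfloor x_j\rfloor,\lceil x_j\rceil]$.

Consider $\ell\in W\cap L(g_1)$. By Lemma 3.3(a), $\ell\cdot x\in\Delta^{-1}\mathbb Z$, while $\max_B\ell$ is an integer. If $\ell$ is not supported in $J$, then $\max_B\ell-\ell\cdot x$ is positive, and hence at least $1/g_1$. Shrink each side of $B$ with index outside $J$ by $1/g_2$ at both ends. This lowers $\max_B\ell$ by at most $g_1/g_2\le1/g_1$, and does not change it if $\ell$ is supported in $J$. So Lemma 3.3(c) gives a point $y$ of the smaller box that agrees with $x$ on $W$.

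Apply Lemma 3.4, with $g_3$ in place of $g$, to $q_Jv/H$ and $y/H$. Its hypothesis holds for the forms of $L(g_4)$ outside $\Lambda_J$ once $T$ is large. The forms of $\Lambda_J\cap L(g_4)$ lie in $W$ and so satisfy $\ell\cdot y=\ell\cdot x\in H\mathbb Z$. We obtain a multiple $n$ of $q_J$ with $nv=y+Hr+\xi$, where $r\in\mathbb Z^d$ and all $|\xi_j|<1/g_2$. For $j\in J$ the number $\xi_j$ is an integer, hence $0$. Therefore $\langle nv\rangle=\langle x\rangle+2Hr$. Adding to $n$ any multiple of $H$ times the common denominator of $v$ preserves the congruence. ∎

**Lemma 3.6.** *Let $p\le g$ be a prime and let $0\ne\lambda\in\mathbb Q^r$ with $r\le d$. There is a $y\in\mathbb Z^r$ with entries of absolute value at most $g_1$ such that, for all forms $f,f'\in\mathbb Z^r$ of height at most $g$,*
$$|f\cdot y|_p\le|f'\cdot y|_p\iff|f\cdot\lambda|_p\le|f'\cdot\lambda|_p.$$

*Proof.* Choose a basis $b_1,\dots,b_r$ greedily: $b_i$ maximizes $a_i=\nu_p(b_i\cdot\lambda)$ among the forms of height at most $g$ outside the span of $b_1,\dots,b_{i-1}$. Then $\infty\ge a_1\ge\dots\ge a_r$, and $a_r$ is finite. Let $\Delta=|\det(b_1,\dots,b_r)|$ and $a=\nu_p(\Delta)$.

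For the finite $a_i$, define $a'_r=0$ and $a'_i=a'_{i+1}+\min(a_i-a_{i+1},\,a+1)$. Choose integers $0<u_i<p^{a+1}$ congruent to $p^{-a_i}\,b_i\cdot\lambda$ modulo $p^{a+1}$. Define $y$ by $b_i\cdot y=\Delta p^{a'_i}u_i$, and by $b_i\cdot y=0$ when $a_i=\infty$. By Cramer's rule, $y$ is integral with entries of absolute value at most $dg^d(p\Delta)^d\le g_1$.

Let $f\neq0$ have height at most $g$, and write $\Delta f=\sum_{i\le m}c_ib_i$ with integers $c_i$ and $c_m\ne0$. If $a_m=\infty$, then $f\cdot\lambda=f\cdot y=0$. Otherwise the greedy choice gives $\nu_p(f\cdot\lambda)\le a_m$, so $\nu_p(\Delta f\cdot\lambda)=a_m+\delta$ with $0\le\delta\le a$. By construction,
$$p^{-a_m}\Delta f\cdot\lambda\equiv p^{-a'_m}f\cdot y\pmod{p^{a+1}},$$
and hence $\nu_p(f\cdot y)=a'_m+\delta$. For $i<m$ with $a_i$ finite, the differences $a_i-a_m$ and $a'_i-a'_m$ are equal or both exceed $a$. So all comparisons are preserved. ∎

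### 3.3. The Construction

We construct $v'=(1,\alpha')$ in three phases.

**First phase: A stable height.** For $\sigma\ge0$, let
$$S(\sigma)=\operatorname{span}\{\ell\in L(H):|\ell\cdot v|\le\sigma\},\qquad W(\sigma,g)=\operatorname{span}\{\ell\in L(g):|\ell\cdot v|\le g\sigma\}.$$
Call $\sigma$ *critical* if $S(\sigma')\ne S(\sigma)$ for all $0\le\sigma'<\sigma$. There are at most $d+1$ critical values, and $0$ is one of them. The sum of $\dim W(\sigma,g)$ over the critical $\sigma$ is nondecreasing in $g$ and at most $d(d+1)$. So there is an $h=G_{9i}$ with $i\le d(d+1)$ such that

$$W(\sigma,h)=W(\sigma,h_9)\qquad\text{for every critical }\sigma. \tag{3}$$

Note that $\log h_9\le2^{O(d^3)}\log H$.

**Second phase: A simplex.** Consider the points $x$ with $x_0=1$ that satisfy $\ell\cdot x\ge0$ for every $\ell\in L(h_3)$ with $\ell\cdot v\ge0$. They form a polytope inside $\{1\}\times[0,1]^k$ that contains $v$. By Carathéodory's theorem, it has affinely independent vertices $w^0,\dots,w^s$ such that
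$$v=\sum_{i=0}^s\lambda_iw^i,\qquad\lambda_0\ge\dots\ge\lambda_s>0,\qquad\sum_i\lambda_i=1.$$
The $\lambda_i$ are rational. By Cramer's rule, the $w^i$ have a common denominator $D\le h_3^{d^2}\le h_4$. The definition of the polytope gives the following property.

> **(S)** For $\ell\in L(h_3)$, each $\ell\cdot w^i$ is zero or has the sign of $\ell\cdot v$. In particular, all of them are zero if $\ell\cdot v=0$.

Consequently, a form in $L(h_3)$ has the same sign at $v$ as at every combination of the $w^i$ with positive weights.

**Third phase: New weights.** Put $\varepsilon_i=h_5^{-8^i}$. We take $v'=\sum_i\lambda'_iw^i$, where

$$\sum_i\lambda'_i=1,\qquad|\lambda'_i-\sqrt2\,\varepsilon_i|\le\varepsilon_{s+1}\quad(1\le i\le s). \tag{4}$$

Then $\lambda'_i\ge\varepsilon_i$ for all $i$, and $\lambda'_i\le2\varepsilon_i$ for $i\ge1$. Call a coordinate $j$ *$m$-constant* if $w^0_j=\dots=w^m_j$. The factor $\sqrt2$ keeps the other coordinates away from the integers for a long time.

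**Lemma 3.7.** *Assume (4). Let $0\le m\le s$, let $n'$ be an integer with $1\le n'\le HD/\lambda'_m$, and put $\eta=h_3n'\sum_{i>m}\lambda'_i$. Then $\eta<1$, and $\|n'v'_j\|>\eta$ for every $j$ that is not $m$-constant.*

*Proof.* Write $\varepsilon=\varepsilon_m$. We have $n'\le\varepsilon^{-2}$ and $\eta\le2dh_3\varepsilon^6<1$. Let
$$\beta=w^0_j+\sqrt2\sum_{i=1}^m\varepsilon_i(w^i_j-w^0_j).$$
Then $n'|v'_j-\beta|\le2d\varepsilon^6$. The sum in $\beta$ is nonzero: its first nonzero term has absolute value at least $\varepsilon_i/D$, and the later terms total at most $d\varepsilon_i^8$.

So for each integer $c$ we can write $(n'\beta-c)D/\varepsilon=A+B\sqrt2$ with integers $A,B$ and $0<|B|\le D\varepsilon^{-3}$. Since $|A^2-2B^2|\ge1$, we have $|A+B\sqrt2|\ge1/(4|B|)$. It follows that $\|n'\beta\|\ge\varepsilon^4/(4D^2)\ge\varepsilon^5$. Hence $\|n'v'_j\|\ge\varepsilon^5-2d\varepsilon^6>\eta$. ∎

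We use the freedom left by (4) to preserve the divisibility relations.

**Lemma 3.8.** *There are rational weights satisfying (4) such that $v'$ has bit length $2^{O(d^3)}(\log H)^2$ and the following holds. If $0\in J$, $\ell\in\Lambda_J\cap L(G)$, and $n'$ is an integer with $n'v'_j\in\mathbb Z$ for all $j\in J$, then $n'\,\ell\cdot v'\in H\mathbb Z$.*

*Proof.* For the last property, it suffices to have

$$|\ell\cdot v'|_p\le\max_{j\in J}|Hv'_j|_p \tag{5}$$

for all such $J,\ell$ and all primes $p$. By the definition of $\Lambda_J$, (5) holds with $v$ in place of $v'$.

*Primes dividing $HD$.* Let $p$ be such a prime. Apply Lemma 3.6 with $g=h_5$ to $\lambda=(\lambda_0,\dots,\lambda_s)$, obtaining $y$. A form of height at most $h_5$ vanishes at $y$ exactly when it vanishes at $\lambda$. So $\sum_iy_i\ne0$, and we can put $\lambda^{(p)}=y/\sum_iy_i$.

Let $Q_p\le h_8$ be the least power of $p$ that is at least $h_7$. Then $Q_p\lambda^{(p)}$ is $p$-integral, and $|f\cdot\lambda^{(p)}|_p>1/Q_p$ whenever $|f|\le h_5$ and $f\cdot\lambda\ne0$. Suppose that

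$$|\lambda'_i-\lambda_i^{(p)}|_p\le1/Q_p\qquad(1\le i\le s). \tag{6}$$

Then the same holds for $i=0$, since both vectors sum to $1$. For $\ell\in L(h)$, the form $f_\ell=(D\,\ell\cdot w^i)_i$ has height at most $h_5$. If $\ell\cdot v=0$, it is the zero form by (S). Otherwise (6) gives $|f_\ell\cdot\lambda'|_p=|f_\ell\cdot\lambda^{(p)}|_p$. So the $p$-adic absolute values of the forms in $L(h)$ are ordered in the same way at $v$ and at $v'$. As $He_j\in L(h)$, (6) implies (5) for $p$.

*Choice of the weights.* Let $Q=\prod_{p\mid HD}Q_p$, and take a prime $P$ with $dQ/\varepsilon_{s+1}<P\le2dQ/\varepsilon_{s+1}$. We set $\lambda'_i=t_i/(QP)$ for $1\le i\le s$, with integers $t_i$. By the Chinese remainder theorem, (6) holds for all $p\mid HD$ if each $t_i$ lies in a suitable residue class modulo $Q^2$. Restrict $t_i$ to the first $d$ members of its class above $\sqrt2\,\varepsilon_iQP$. Then (4) holds, and these $d$ candidates are distinct modulo $P$.

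For each $j$ that is not $s$-constant, $\sum_it_iD(w^i_j-w^0_j)$ is a nonzero linear polynomial in the $t_i$ modulo $P$. The product of these polynomials has degree less than $d$, so it is nonzero modulo $P$ for some choice of candidates. With this choice, $|v'_j|_P=P$ for every $j$ that is not $s$-constant.

The vector $v'$ has the common denominator $DQP$. Since $Q\le h_8^{\log_2(HD)}$, its bit length is as claimed.

*The remaining primes.* If $p\nmid HDP$, then $v'$ is $p$-integral, and (5) holds because $0\in J$. Let $p=P$. If some $j\in J$ is not $s$-constant, then the right side of (5) is $P$ and the left side is at most $P$. Otherwise $v'_j=v_j\in D^{-1}\mathbb Z$ for all $j\in J$. Then $q_J\mid D$, so $c=D\,\ell\cdot v$ is an integer. The form $D\ell-ce_0$ vanishes at $v$ and has height at most $h_9$. By (3) it lies in $W(0,h)$, and so it vanishes at $v'$ by (S). Thus both sides of (5) are the same for $v'$ as for $v$. ∎

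### 3.4. Correctness of the Construction

Let $v'$ be given by Lemma 3.8. Fix $n'\in\mathbb N$ and put $x=n'v'$. We must find an $n\in\mathbb N$ such that $\langle nv\rangle$ is $H$-equivalent to $\langle x\rangle$. We may assume $n'\ge1$.

Let $U=\{\ell\in L(H):|\ell\cdot x|\le H\}$, and let $\sigma$ be least such that $U\subseteq S(\sigma)$. Then $\sigma$ is critical. If $\ell\in L(H)\setminus U$, then by (2) and (S),

$$|\ell\cdot\langle x\rangle|>H,\ \text{ and $\ell\cdot\langle x\rangle$ has the sign of }\ell\cdot v. \tag{7}$$

**The case $\sigma=0$.** By Lemmas 3.8 and 3.5, there are arbitrarily large $n$ with $\langle nv\rangle\equiv\langle x\rangle\pmod{2H}$. Let $\ell\in L(H)$. If $\ell\cdot v=0$, then also $\ell\cdot x=0$. By (2), the numbers $\ell\cdot\langle nv\rangle$ and $\ell\cdot\langle x\rangle$ then lie in $(-H,H)$, so they are equal. If $\ell\cdot v\ne0$, then $\ell\notin U$. By (7), for large $n$ both numbers exceed $H$ in absolute value and have the same sign. This settles the case.

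**The case $\sigma>0$.** Put $W=W(\sigma,h)$, which contains $U$, and let $K$ be the set of nonzero forms in $W\cap L(h_1)$. By the minimality of $\sigma$, there is a $u\in U$ with $\rho:=u\cdot v\ge\sigma$. We use $u$ as a clock.

The space $W$ has a basis in $L(h)$ with speeds at most $h\sigma$. So Lemma 3.3(a) gives $|\ell\cdot v|\le h_1^2\sigma$ for all $\ell\in K$. Applying (S) to the forms $h_1^2u\pm\ell$, we obtain

$$\sigma\le\rho\le h_1^2\sigma,\qquad|\ell\cdot v|\le h_1^2\rho,\qquad|\ell\cdot x|\le h_1^2H\qquad(\ell\in K). \tag{8}$$

If $e_0\in W$, then $n'\le h_1^2H$ by (8). The forms $n'e_j-ce_0$ with $0\le c\le n'$ then lie in $L(h_3)$, and (S) gives $\langle n'v\rangle=\langle x\rangle$. So from now on we assume $e_0\notin W$. By (3), this implies $\sigma<1/h_9$.

Let $m$ be the least index with $u\cdot w^m\ne0$. By (S), we have $0\le u\cdot w^i\le H$ for all $i$, and $u\cdot w^m\ge1/D$. Therefore

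$$\lambda_m/D\le\rho\le dH\lambda_m,\qquad n'\lambda'_m/D\le u\cdot x\le H. \tag{9}$$

In particular, Lemma 3.7 applies to $m$ and $n'$. Let $\eta$ be as in that lemma. We proceed in four steps.

**Step 1: The $m$-constant coordinates.** Let $j\ge1$ be $m$-constant, with common value $a_j/q_j$ in lowest terms, and put $f_j=q_je_j-a_je_0$. This form has height at most $2D$ and vanishes at $w^0,\dots,w^m$. By (8) and (9),
$$|f_j\cdot v|\le2dD\lambda_m\le2dD^2\rho\le h_9\sigma.$$
So $f_j\in W$ by (3). As $e_0\notin W$, the form $f_j$ has minimal support in $W$. Its entries are coprime, so Lemma 3.3(b) gives $f_j\in K$.

The forms $u\pm h_2f_j$ therefore lie in $L(h_3)$. They are positive at $w^m$, and hence at $v$ and $v'$ by (S). This gives

$$|f_j\cdot v|<\rho/h_2,\qquad|f_j\cdot x|<H/h_2<1. \tag{10}$$

**Step 2: A point deep inside the cell of $x$.** Let $B$ be the box with $B_0=\{n'\}$ and, for $j\ge1$,
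$$B_j=\begin{cases}[\lfloor x_j\rfloor-1,\ \lceil x_j\rceil+1]&\text{if $j$ is $m$-constant,}\\ [\lfloor x_j\rfloor,\ \lceil x_j\rceil]&\text{otherwise.}\end{cases}$$
For $\ell\in K$, put $c_\ell=\max_B\ell$. This is an integer, and $|c_\ell|\le h_2$ by (8). Also $0<c_u\le3H$. No $\ell\in K$ is a multiple of $e_0$, so Lemma 3.7 gives $c_\ell-\ell\cdot x>\eta$.

Let $\ell,\ell'\in K$ with $c_\ell>0\ge c_{\ell'}$. The form $f=c_{\ell'}\ell-c_\ell\ell'$ lies in $L(h_3)$, and
$$f\cdot x=c_\ell(c_{\ell'}-\ell'\cdot x)-c_{\ell'}(c_\ell-\ell\cdot x)>\eta.$$
If $f$ vanished at $w^0,\dots,w^m$, we would have $|f\cdot x|\le\eta$. So by (S), $f\cdot w^i\ge1/D$ for some $i\le m$, and $f\cdot w^i\ge0$ for all $i$. With (9) we get

$$f\cdot v\ge\lambda_m/D\ge\rho/(dHD). \tag{11}$$

Now put
$$\kappa=\max\{\ell\cdot v/c_\ell:\ell\in K,\ c_\ell>0\},\qquad\gamma=\rho/h_5,\qquad\tau=1/(\kappa+\gamma).$$
Since $\rho/(3H)\le\kappa\le h_1^2\rho$, we have

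$$1/h_2\le\tau\rho\le3H. \tag{12}$$

We claim that $c_{\ell'}(\kappa+\gamma)-\ell'\cdot v\ge\gamma$ for all $\ell'\in K$. This is immediate if $c_{\ell'}>0$. If $c_{\ell'}\le0$, apply (11) with a form $\ell$ that attains $\kappa$. We obtain
$$c_{\ell'}\kappa-\ell'\cdot v=\frac{f\cdot v}{c_\ell}\ge\frac{\rho}{dHDh_2}\ge(h_2+1)\gamma,$$
and the claim follows because $|c_{\ell'}|\le h_2$.

Multiplying by $\tau$ gives $\ell\cdot(\tau v)\le c_\ell-\gamma\tau$ for all $\ell\in K$, and $\gamma\tau\ge h_1/h_6$ by (12). So we may shrink each $B_j$ with $j\ge1$ by $1/h_6$ at both ends and still apply Lemma 3.3(c). We obtain a point $y$ of the smaller box with

$$\ell\cdot y=\tau\,\ell\cdot v\qquad\text{for all }\ell\in W. \tag{13}$$

**Step 3: Approaching $y$ along the old ray.** Put $n_1=\lfloor\tau\rfloor$ and $T=\lfloor1/(h_3\rho)\rfloor$. By (8) and $\sigma<1/h_9$, we have $T\ge1/(h_4\sigma)\ge4h_8$. We apply Lemma 3.4 with $g=h_7$ to the vectors $v/H$ and $(y-n_1v)/H$.

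To check its hypothesis, let $\ell\in L(h_8)$ satisfy $T\|\ell\cdot v/H\|<h_8$. Let $a$ be the integer nearest to $\ell\cdot v/H$, and put $\ell^*=\ell-aHe_0$. Then $|\ell^*|\le3h_8$ and $|\ell^*\cdot v|<Hh_8/T\le h_9\sigma$. So $\ell^*\in W$ by (3). By (13) and $y_0=n'$,
$$\ell\cdot(y-n_1v)/H=a(n'-n_1)+(\tau-n_1)\,\ell^*\cdot v/H.$$
This is within $h_8/T\le1/4$ of an integer, as required.

The lemma yields an integer $n$ with $|n-\tau|\le T$ and

$$nv=y+Hr+\xi,\qquad r\in\mathbb Z^d,\qquad|\xi_j|<1/h_6\ \text{ for all }j. \tag{14}$$

By (12) and $T\rho\le1/h_3$, we have

$$1/(2h_2)\le n\rho\le4H. \tag{15}$$

In particular, $n>0$. For $\ell\in K$, (13) and (14) give $H\,\ell\cdot r=(n-\tau)\,\ell\cdot v-\ell\cdot\xi$. By (8), the right side has absolute value at most $h_1^2/h_3+h_1/h_6<1$. Hence $\ell\cdot r=0$ for all $\ell\in K$.

**Step 4: The two points are equivalent.** We first show that $\langle nv\rangle=\langle x\rangle+2Hr$, one coordinate at a time.

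- For $j=0$, the number $\xi_0$ is an integer, so $n=n'+Hr_0$.
- If $j$ is not $m$-constant, then $y_j+\xi_j$ and $x_j$ lie strictly between the same two consecutive integers.
- If $j\ge1$ is $m$-constant, then $f_j\cdot r=0$ gives $q_j(nv_j-Hr_j)=a_jn'+n\,f_j\cdot v$. Also $q_jx_j=a_jn'+f_j\cdot x$. The terms $n\,f_j\cdot v$ and $f_j\cdot x$ have the same sign by (S). By (10) and (15), both have absolute value less than $1$. So $nv_j-Hr_j$ and $x_j$ compare in the same way with every integer.

Thus $\langle nv\rangle\equiv\langle x\rangle\pmod H$, and the two vectors agree on every form in $L(H)\cap W$. Finally, let $\ell\in L(H)\setminus W$. By (3) and (8), $|\ell\cdot v|>h_9\sigma\ge h_9\rho/h_1^2$. So $|n\,\ell\cdot v|>H$ by (15). By (2) and (7), the numbers $\ell\cdot\langle nv\rangle$ and $\ell\cdot\langle x\rangle$ both exceed $H$ in absolute value and have the same sign. This proves Theorem 3.2 for $\alpha\in[0,1]^k$.

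### 3.5. Wrapping up

**Proof of Theorem 3.2.** For general $\alpha$, write $v=A+v^\circ$ with $A=(0,\lfloor\alpha_1\rfloor,\dots,\lfloor\alpha_k\rfloor)$. Consider the following conditions on $A'\in\{0\}\times\mathbb Z^k$:

- $A'\equiv A\pmod H$;
- $\ell\cdot A'=\ell\cdot A$ for each $\ell\in L(H)$ with $|\ell\cdot A|\le2H$;
- $\ell\cdot A'>2H$ for each $\ell\in L(H)$ with $\ell\cdot A>2H$.

After substituting for the congruence, they form a feasible integer program with $k$ variables and entries $O(H^2)$. Such a program has a solution bounded by $d$ times its largest subdeterminant [8]. So we can choose $|A'|\le H^{O(d)}$.

We have $\langle n(A+v^\circ)\rangle=2nA+\langle nv^\circ\rangle$, and $|\ell\cdot\langle nv^\circ\rangle|\le2nH$ for $\ell\in L(H)$. So $\langle nv\rangle$ and $\langle n(A'+v^\circ)\rangle$ are $H$-equivalent for every $n$.

The map $z\mapsto z+z_0A'$ sends $\langle nw\rangle$ to $\langle n(A'+w)\rangle$ whenever $w_0=1$. For $H'=H(1+|A'|)$, it sends $H'$-equivalent vectors to $H$-equivalent ones. It remains to apply the case already proved to $v^\circ$ and $H'$, and to add $A'$ to the result. ∎

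**Proof of Theorem 3.1.** Let $\alpha_1,\dots,\alpha_k$ be the indeterminates. Multiply each guard, and each threshold atom of $V$, by $2$. Then replace $2\alpha_jn$ by an integer $z_j$, represented as the difference of two fresh environment variables. By (1), no truth value changes if $z_j=\langle\alpha_jn\rangle$. So (F1) gives an existential Presburger formula $\mathrm{Bad}(z_0,\dots,z_k)$ of polynomial size, in which $z_0$ stands for $2n$, such that $\alpha$ is a solution if and only if no point of its digital ray satisfies $\mathrm{Bad}$.

By (F2), $\mathrm{Bad}$ is equivalent to a quantifier-free formula of exponential size. Let $H$ be the product of $10d$, all moduli of this formula, and a bound on the heights and constants of its inequalities. Then $\log H$ is at most exponential, and $\mathrm{Bad}$ is invariant under $H$-equivalence. By Theorem 3.2, if there is a solution, then there is one of exponential bit length.

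The algorithm guesses such an $\alpha'$. The statement that its digital ray meets $\mathrm{Bad}$ is an existential formula with polynomially many variables and atoms, and with coefficients of exponential length. We decide it in deterministic exponential time by trying all truth values of the atoms and applying (F3). ∎

**Corollary 3.9.** *Given a Presburger formula $\varphi$, it is decidable whether there are rationals $\alpha_1,\dots,\alpha_k$ such that $\varphi(n,\lfloor\alpha_1n\rfloor,\dots,\lfloor\alpha_kn\rfloor)$ holds for all $n\in\mathbb N$.*

*Proof.* Since $\lfloor y\rfloor=\lfloor\langle y\rangle/2\rfloor$, the condition says that the digital ray of $\alpha$ avoids a Presburger set. Quantifier elimination gives a suitable $H$. Theorem 3.2, whose constants are effective, leaves finitely many candidates. Each of them is tested by a Presburger sentence. ∎

## 4. Lower Bounds for Coefficient Synthesis

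Both reductions in this section describe a sketch by a list of situations that must not arise.

### 4.1. Forbidden Patterns

A *pattern* is a conjunction of atoms
$$c_0+c_1x_1+\dots+c_rx_r\bowtie\theta.$$
The $c_i$ are natural numbers written in unary, and $\theta$ is a threshold that does not mention $f$. A pattern *occurs* at a valuation of the environment if it has a solution in $\{0,\dots,n\}^r$. An atom with $\ne$ abbreviates two patterns.

**Lemma 4.1.** *Over $\mathrm{Env}_0$, $\mathrm{Env}_3$ or the Byzantine environment, a list of patterns can be converted in polynomial time into an acyclic sketch with a location $\mathit{bad}$. Under any assignment, this sketch covers $\mathit{bad}$ if and only if some pattern occurs at some admissible valuation. Each guard compares a shared variable with $1$, with $n$, or with a threshold from the list.*

*Proof.* There is one initial location, and each pattern has its own branch from there to $\mathit{bad}$. The branch has its own shared variables: $\mathit{one}$, $\mathit{done}$, and a variable $s_A$ for each atom $A$. It consists of blocks $0,\dots,r$ in series.

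In block $i$, a process either skips to the next block or follows a path of rules that increments each $s_A$ as often as the coefficient $c_i$ of $A$ says. The path in block $0$ also increments $\mathit{one}$. After the last block, a rule increments $\mathit{done}$. The final rule leads to $\mathit{bad}$. Its guards are $\mathit{done}=n$, $\mathit{one}=1$, and $s_A\bowtie\theta$ for each atom $A$.

If the final rule fires, then there are $n$ modeled processes, and all of them have passed through all the blocks. Taking $x_i$ to be the number that followed the path in block $i$ solves the pattern. Conversely, any solution gives such a run, with $f=0$ in the Byzantine environment. ∎

To *forbid* a pattern means to add it to the list. For every threshold $\theta$ that contains an indeterminate, we always forbid $[0>\theta]$ and $[x=n\wedge x<\theta]$. So all solutions are sane.

### 4.2. Hardness of Fractional Coefficient Synthesis

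**Theorem 4.2.** *Coefficient synthesis for fractional instances is NEXP-hard, even for acyclic sketches over $\mathrm{Env}_0$ and coverability violations. Moreover, there are solvable instances of this kind, of size polynomial in $m$, in which every solution gives some indeterminate the value $2^{-2^m}$.*

Put $M_i=2^{2^i}$. We reduce from the following problem: given $m\ge1$ in unary and a system of equations of the shapes $X=1$, $X+Y=Z$ and $XY=Z$, decide whether it has a solution in $\{1,\dots,M_m\}$.

This problem is NEXP-hard. Indeed, satisfiability in existential Presburger arithmetic with divisibility is NEXP-hard [3, Theorem 1.1], and satisfiable formulas have solutions of exponential bit length [17]. Translate such a formula in the usual way. Introduce quotients, remainders and slack variables, use products for disjunctions and sums of squares for conjunctions, name all subterms, and write integers as differences of positive integers. The new values arise from the old ones by polynomially many arithmetic operations. So they also have exponential bit length, and a polynomial $m$ suffices.

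All unknown thresholds below have the form $\alpha n$, so sanity gives $\alpha\in[0,1]$. The reduction has three stages.

**First stage: Basic constraints.** To force $\alpha+\beta=\gamma$, we forbid
$$[x\ge\alpha n\wedge y\ge\beta n\wedge x+y<\gamma n]\quad\text{and}\quad[x\le\alpha n\wedge y\le\beta n\wedge x+y>\gamma n].$$
Neither pattern occurs if the equation holds. Otherwise one of them occurs when $n$ is a common denominator. With auxiliary indeterminates we can thus force $\beta\le\gamma$, and we can name any sum or difference that lies in $[0,1]$.

Forbidding $[0=\alpha n]$ forces $\alpha>0$. Forbidding $[x=\alpha n\wedge y<\beta n\wedge y+1>\beta n]$ forces the denominator of $\beta$ to divide that of $\alpha$.

If $\gamma=\beta+\delta$, then $\{\gamma n\}<\{\beta n\}$ holds exactly when $\lfloor\beta n\rfloor+\lfloor\delta n\rfloor<\lfloor\gamma n\rfloor$. This condition and its negation are expressed by
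$$[x+1>\beta n\wedge y+1>\delta n\wedge x+y+1\le\gamma n]\quad\text{and}\quad[x\le\beta n\wedge y\le\delta n\wedge x+y+1>\gamma n].$$
So patterns may compare $\{\beta n\}$ with $\{\gamma n\}$ in this way whenever $\beta\le\gamma$.

**Second stage: Small units.** We introduce indeterminates $u_1\ge\dots\ge u_{m+2}>0$. We force $u_1=1/4$ by forbidding $[4x=n\wedge x\ne u_1n]$. Let $E_i(n)$ be the pattern expressing
$$n\equiv1\pmod 4\quad\text{and}\quad\{u_in\}\le\dots\le\{u_1n\}.$$
For each $i\le m+1$, we forbid:

- (a) $E_{i+1}(n)\wedge2x+1\le u_in\wedge2x+2>u_in$, that is, $E_{i+1}(n)$ with $\lfloor u_in\rfloor$ odd;
- (b) $1>u_in\wedge1<(u_i+u_{i+1})n$.

**Lemma 4.3.** *These constraints hold if and only if $u_i=1/M_i$ for all $i$. In that case, $E_i(n)$ holds exactly when $n\equiv1\pmod{M_i}$.*

*Proof.* We argue by induction on $i$; the case $i=1$ is clear. Let $M=M_i$, and assume that $u_i=1/M$ and that $E_i(n)$ means $n\equiv1\pmod M$. Write $Mu_{i+1}=b/q$ in lowest terms. For $n=1+cM$, we have $\lfloor u_in\rfloor=c$, and $E_{i+1}(n)$ says that
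$$\left\{\frac b{qM}+\frac{cb}q\right\}\le\frac1M.$$
Pattern (b) never occurs if and only if $(M-1)(u_i+u_{i+1})\le1$, that is, $b(M-1)\le q$.

Suppose that neither (a) nor (b) occurs. The value $c=q$ satisfies $E_{i+1}$, so $q$ is even. Now choose $c\ge0$ with $cb\equiv1\pmod q$. Then $c$ is odd, so $E_{i+1}$ must fail, which gives $q<b+M$. Hence $b(M-2)<M$, and so $b=1$ because $M\ge4$. Then $M-1\le q\le M$. As $q$ is even, $q=M$ and $u_{i+1}=1/M^2$.

Conversely, let $u_{i+1}=1/M^2$. Then $E_{i+1}(n)$ means $n\equiv1\pmod{M^2}$, in which case $c$ is even. So neither pattern occurs. ∎

This already proves the second sentence of Theorem 4.2.

**Third stage: Arithmetic.** Let $M=M_{m+1}$ and $u=u_{m+1}=1/M$, so that $u_{m+2}=1/M^2$. For each variable $X$, we introduce indeterminates $\hat X$ and $\check X$. By the first stage, we can force
$$\hat X=X/M,\qquad\check X=X'/M^2$$
for integers $1\le X\le M_m$ and $1\le X'<M$. The upper bounds are expressed by $\hat X\le u_m$ and $\check X+u_{m+2}\le u$. The equations $X=1$ and $X+Y=Z$ become $\hat X=u$ and $\hat X+\hat Y=\hat Z$.

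For multiplication, put $\beta=\hat X+u_{m+2}$ and $\gamma=\hat Z+\check Y$. Both lie in $[u,1]$. We forbid
$$E_{m+1}(n)\ \wedge\ \{\beta n\}<\{un\}\ \wedge\ \{\gamma n\}\ge\{un\}.$$
For $n=1+cM$ we have $\{un\}=1/M$ and, modulo $1$,
$$\beta n\equiv\frac{X+c}M+\frac1{M^2},\qquad\gamma n\equiv\frac{Z+cY'}M+\frac{Y'}{M^2}.$$
So the pattern never occurs exactly when $M\mid X+c$ implies $M\mid Z+cY'$, that is, when $Z\equiv XY'\pmod M$.

For each variable $Y$, we first use this gadget with $u$ in place of $\hat X$ and $\hat Y$ in place of $\hat Z$. This forces $Y'=Y$. We then use it for each equation $XY=Z$. Both sides lie in $\{1,\dots,M\}$, so the congruence is an equality. The list of patterns has polynomial size, and Lemma 4.1 completes the proof of Theorem 4.2. ∎

### 4.3. Undecidability for Sane Thresholds

**Theorem 4.4.** *Coefficient synthesis is undecidable for acyclic sketches and coverability violations in each of the following settings:*

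1. *the Byzantine environment, with unknown thresholds of the form $an+bt$;*
2. *the environment $\mathrm{Env}_3$, with unknown thresholds of the form $an+b$.*

*This holds even if each unknown threshold has its own pair of indeterminates $a,b$, and whether or not solutions are required to be sane.*

*Proof.* It is undecidable whether a system of equations $X=1$, $X+Y=Z$, $XY=Z$ has a solution in positive integers [19]. Put $R(X)=X^2+X$. Then
$$\frac1{X+1}+\frac1{R(X)}=\frac1X,\qquad R(X+Y)=R(X)+R(Y)+2XY.$$
So we can replace products by equations of the shape $1/X+1/Y=1/Z$. Next, replace each $X+Y=Z$ by $X+B=B'$, $Y+B'=B''$ and $Z+B=B''$, with fresh variables. If the resulting system is solvable, then taking each $B$ large gives a solution with $X\le Y$ in every equation $X+Y=Z$.

In the first setting, we add the atom $1=t$ to every pattern other than those that enforce sanity. In both settings, an unknown threshold is then an arbitrary rational affine function of $s=n-4\in\mathbb N$, subject to sanity. We use two kinds of constraints.

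- For natural numbers $c,c'$, forbidding $[c'=\theta'\wedge c\ne\theta]$ says that $\theta=c$ whenever $\theta'=c'$. Here $\theta'$ may be $n$.
- Forbidding $[x\ge\theta\wedge x+3<\theta']$ and the symmetric pattern forces $\theta$ and $\theta'$ to have the same slope. These patterns never occur if $|\theta-\theta'|\le3$ for all $s$.

*Variables.* For each variable $X$, take two thresholds $\theta_X$ and $\theta'_X$ with the same slope $a$. Require $\theta_X=1$ at $s=0$ and $\theta'_X=2$ at $s=1$, and forbid $\theta_X=1$ at $s=1$. Then $a>0$ by sanity, $\theta_X=1+as$, and $\theta'_X=2+a(s-1)$. Now forbid $[2<\theta_X\wedge3>\theta'_X]$. This says that no $s$ satisfies $s-1<1/a<s$, that is, $1/a$ is an integer. We take this integer as the value of $X$. Thus $\theta_X=1+s/X$, and $\theta_X=2$ exactly when $s=X$.

*Equations.* For $X=1$, require $\theta_X=2$ at $s=1$.

For $X+Y=Z$, take a new threshold $\theta$ with the slope of $\theta_Y$. Require $\theta=2$ whenever $\theta_X=2$, and $\theta=3$ whenever $\theta_Z=2$. The first requirement gives $\theta=2+(s-X)/Y$, and the second then says $Z-X=Y$.

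For $1/X+1/Y=1/Z$, forbid
$$[x+1\ge\theta_X\wedge y\ge\theta_Y\wedge x+y<\theta_Z]\quad\text{and}\quad[x+1\le\theta_X\wedge y\le\theta_Y\wedge x+y>\theta_Z].$$
If the equation holds, then $\theta_X+\theta_Y=\theta_Z+1$ and neither pattern occurs. Otherwise one of them occurs at $s=XY$.

*Correctness.* By the above, every solution of the sketch given by Lemma 4.1 yields a solution of the system. Conversely, take a solution of the system with $X\le Y$ in every sum, and define the thresholds by the formulas above. Thresholds that are required to have equal slopes then differ by at most $1$.

It remains to check sanity. Each threshold has a slope $a\in[0,1]$, and its value $3a+b$ at $s=-1$ lies in $[0,2]$. So $an+bt=a(n-3t)+(3a+b)t$ lies in $[0,n]$ whenever $n>3t$. The case $t=1$ covers the second setting. Hence no pattern occurs. Since all solutions of the sketch are sane, requiring sanity makes no difference. ∎

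**Remark 4.5.** Suppose that indeterminates occur only as constant terms. By (1), an indeterminate $\beta$ then matters only through the integer $\langle\beta\rangle$, so (F1) turns synthesis into a Presburger sentence. Together with Theorems 3.1 and 4.4, this classifies the problem by the positions of a threshold in which indeterminates are allowed. Allowing one position gives a decidable problem, and allowing two gives an undecidable one.

## 5. Conclusion

We have shown that thresholds which are unknown fractions of one environment variable can be synthesized without any bound on the denominators. For violations given by existential Presburger conditions on the ends of finite runs, the problem is NEXP-complete. In particular, an algorithm can establish that no choice of fractions makes a given sketch correct. With unknowns in a second position, the problem is undecidable even for sane thresholds.

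Three questions remain. Our upper bound concerns finite runs, and it would be useful to extend it to temporal specifications of infinite runs. Our undecidability proof uses equality tests with the constant $1$, so it does not address the multiplicative automata suggested for study in [1]. Finally, the fractions that occur in practice have small denominators, and it would be interesting to find natural conditions on a sketch that guarantee this.

## References

1. A. R. Balasubramanian. Coefficient synthesis for threshold automata. arXiv preprint, April 2023.
2. A. R. Balasubramanian, J. Esparza, M. Lazić. Complexity of verification and synthesis of threshold automata. ATVA 2020, 144–160. arXiv:2007.06248.
3. I. Barros, M. Cadilhac, G. A. Pérez. NEXP-completeness of existential Presburger arithmetic with divisibility. arXiv:2606.14167, 2026.
4. T. Bogart, J. Goodrick, K. Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. Discrete Analysis, 2017.
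5. H. Bohr, B. Jessen. One more proof of Kronecker's theorem. J. London Math. Soc. 7, 1932.
6. D. Cantone. Prequadratic Diophantine satisfiability is NEXPTIME-complete. arXiv:2612.34346, 2026.
7. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 1987.
8. J. von zur Gathen, M. Sieveking. A bound on solutions of linear integer equalities and inequalities. Proc. Amer. Math. Soc. 72, 1978.
9. V. Giri, N. Kravitz. The structure of Lonely Runner spectra. arXiv:2304.01462.
10. C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra, G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. ICALP 2024. arXiv:2405.01183.
11. P. Hieronymi, D. Ma, R. Oei, L. Schaeffer, C. Schulz, J. Shallit. Decidability for Sturmian words. arXiv:2102.08207.
12. P. Hieronymi, D. Nguyen, I. Pak. Presburger arithmetic with algebraic scalar multiplications. arXiv:1805.03624.
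13. R. Kannan. Minkowski's convex body theorem and integer programming. Math. Oper. Res. 12, 1987.
14. I. Konnov, H. Veith, J. Widder. On the completeness of bounded model checking for threshold-based distributed algorithms: Reachability. Inf. Comput. 252, 2017, 95–109.
15. J. Lawrence. Finite unions of closed subgroups of the $n$-dimensional torus. In: Applied Geometry and Discrete Mathematics, DIMACS Series 4, 1991.
16. M. Lazić, I. Konnov, J. Widder, R. Bloem. Synthesis of distributed algorithms with parameterized threshold guards. OPODIS 2017, 32:1–32:20.
17. A. Lechner, J. Ouaknine, J. Worrell. On the complexity of linear arithmetic with divisibility. LICS 2015.
18. L. Lipshitz. The Diophantine problem for addition and divisibility. Trans. Amer. Math. Soc. 235, 1978, 271–283.
19. Y. Matiyasevich. Hilbert's Tenth Problem. MIT Press, 1993.
20. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In: Combinatorial Mathematics and its Applications, 1969.
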